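# Jointly Near-Optimal Completion Time and Uploads for Strongly Convex Federated Learning in Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning (FL) is slowed both by user equipments (UEs) that answer late and by UEs that upload rarely. We show that for smooth, strongly convex losses with known parameters, the two costs at most add. For arbitrary data sizes and known latencies, we give an algorithm that draws $K$ UEs per round with replacement and reaches squared error $\epsilon$ in $(\tau_0+m/K)\ln(1/\epsilon)+O(1)$ rounds. The constants $\tau_0$ and $m$ are explicit. For ill-conditioned problems, $\tau_0$ scales with the data-weighted root mean square of the latencies. In high dimension and under a balance condition, every algorithm with such sampling needs $\max\{\tau_0,(m-1)/K\}\ln(1/\epsilon)-O(1)$ rounds. Our algorithm requires all UEs to listen and to solve local proximal problems. A second algorithm lets idle UEs sleep and uses one local gradient per upload. If every data share lies between the inverse condition number and one half, it is within a universal factor of the minimum time and, simultaneously, of every UE's minimum number of uploads, over all schedulers.**

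***Index Terms*—Completion time, federated learning, lower bounds, partial participation, resource allocation, stragglers.**

## I. Introduction

In wireless FL, a base station (BS) trains a model on data held by many UEs [1], [2]. The UEs differ in data size and speed, and their uploads share a limited band. Nguyen *et al.* [1] address these difficulties with a weight-based proximal term, sampling with replacement, and an optimization of the time or energy of each round. They also ask how many UEs should take part in a round, and study this question experimentally.

An optimal round does not imply an optimal training process, since the number of rounds depends on the algorithm, the sampling rule and the treatment of slow UEs. This paper bounds the cost of the whole process, optimized over algorithms.

### A. Review of Related Literature

Wireless resource allocation is usually designed around the convergence bound of one FL algorithm [1], [3]–[6]. Such bounds do not show what other algorithms could achieve.

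Algorithm-independent results exist for sampling and for delays separately. For $N$ equally weighted losses with condition number $\kappa\ge N$, the optimal number of sampled oracle calls has order $\sqrt{N\kappa}\ln(1/\epsilon)$ [7]–[10]. With $K$ samples per synchronous round, Katyusha [8] needs $O(\sqrt\kappa+\sqrt{N\kappa}/K)$ rounds per unit of $\ln(1/\epsilon)$. The corresponding bound for minibatch Point-SAGA is $O(\sqrt{N\kappa/K})$ [11]. Square-root sampling was developed for coordinate descent in [12].

With a common delay $T$, the optimal order is $T\sqrt\kappa\ln(1/\epsilon)$ [13]. The accelerated asynchronous method of [14] restricts the largest delay. Heterogeneous delays are studied without acceleration in [15], [16], and for noisy gradients in [17]. To our knowledge, no published result determines the accelerated rate under unequal latencies, unequal weights and partial participation together, even up to constants.

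We build on several known ideas. Algorithm 1 combines a variant of Point-SAGA [9] with the reflected proximal step of FedSplit [18] and the wave variables of teleoperation [19]. Wave variables have been used to keep distributed optimization stable under delays [20]. Algorithm 2 uses per-user query points [7], negative momentum [8], [21], and extrapolation [22]. The converse uses distributed quadratic chains [23], with the flattening and random rotation of [10], [24].

### B. Motivation and Main Contributions

We ask the following question: *Can FL finish almost as early as the latencies permit, while every UE uploads almost as rarely as its data permit?* The difficulty is that acceleration amplifies both staleness and sampling noise. Our contributions are as follows.

- We show that a delayed UE can imitate an instantaneous UE with worse conditioning. The resulting time constant is a latency term plus a sampling term, each with coefficient one, for all weights, latencies and $\kappa>1$ (Theorem 1).
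- We obtain the same orders with sleeping UEs and one gradient per upload, provided that every data share is at least $1/\kappa$ (Theorem 2).
- We prove lower bounds in high dimension, with no linear-span assumption (Theorem 3). The latency and upload bounds hold even for schedulers that know all the losses.
- We locate the number of participants beyond which more participation helps little (Corollary 1), and obtain a convex resource allocation problem for the whole training process.

A gap of about two remains when the latency and sampling terms are equal. We close it asymptotically only for two symmetric UEs, where the sum is correct.

### C. Paper Organization and Mathematical Notation

Section II defines the model. Section III presents the algorithms and theorems, Section IV treats resource allocation, and Section V evaluates the bounds. Proofs are in the appendices. Norms are Euclidean and $(x)_+=\max\{x,0\}$. The positive constants $c$ and $C$ may depend on the network parameters, but not on the dimension, the instance or $\epsilon$.

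## II. Preliminaries and Definitions

### A. Loss Function

There are $N\ge2$ UEs with data shares $p_k>0$, where $\sum_kp_k=1$. The goal is the minimizer $w^*$ of
$$F(w)=\sum_kp_kF_k(w),\qquad w\in\mathbb R^d .$$

**Assumption 1.** *Each $F_k$ is $\mu$-strongly convex and $\Gamma$-smooth, with $\kappa=\Gamma/\mu>1$. The problem is scaled so that $\|w^*\|\le1$ and $\|\nabla F_k(w^*)\|\le\Gamma$ for all $k$.*

An *instance* is any such family of losses, in any dimension. No similarity between the losses is assumed. We write $\ell_k=p_k(\Gamma-\mu)$.

### B. Network Model

Time is divided into rounds $g=1,2,\ldots$. The BS sends message $0$ at the start and message $g$ after round $g$. UE $k$ has an integer latency $T_k\ge1$: what it computes after message $s$ can be uploaded from round $s+T_k$ onward. Its computations may overlap in time. Synchronous FL is the case $T_k\equiv1$. The parameters $p_k,T_k,\mu,\Gamma$ are known.

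A UE accesses its loss through an oracle that returns a value, a gradient, or a proximal point
$$\arg\min_x\ \tfrac a2\|x\|^2+bF_k(x)-\langle z,x\rangle ,\tag{1}$$
where $a+b\lambda>0$ for all $\lambda\in[\mu,\Gamma]$. The number of calls after each message is bounded by an arbitrary number independent of $d$. Algorithms are otherwise arbitrary and may be randomized. Messages are exact real vectors.

An *upload* is a round in which a given UE transmits. Our algorithms send one vector in $\mathbb R^d$ per upload, while the converse permits uploads of any size.

**Definition 1.** *The tuple $(\tau;u_1,\ldots,u_N)$ is achievable if there is a constant $C$ such that, for every $\epsilon\in(0,1)$, some algorithm does the following on every instance. It stops within $\tau\ln(1/\epsilon)+C$ rounds, uses in expectation at most $u_k\ln(1/\epsilon)+C$ uploads of UE $k$, and returns $\hat w$ with $\mathbb E\|\hat w-w^*\|^2\le\epsilon$.*

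Under *$(K,\pi)$-sampling*, each round has $K$ independent draws, made independently of the instance. A draw selects UE $k$ with probability $\pi_k$ and nobody with probability $1-\sum_k\pi_k\ge0$. Only selected UEs may upload.

### C. Latency and Participation Constants

Define
$$\alpha(r)=\Big[(\kappa-1)\sum_kp_k\sinh^2\frac{rT_k}4\Big]^{1/2},\tag{2}$$
and let $\tau_0$ solve $\alpha(1/\tau_0)=1$. Note that $\alpha(r)/r$ is increasing. Define $m_k>1$ and $m$ by
$$4m_k(m_k-1)=p_k(1-p_k)\frac{(\kappa-1)^2}\kappa,\qquad m=\sum_km_k.\tag{3}$$
Put $\bar T=(\sum_kp_kT_k^2)^{1/2}$. Then $\tau_0\ge\frac14\sqrt{\kappa-1}\,\bar T$, and as $\kappa\to\infty$,
$$\tau_0\sim\tfrac14\sqrt\kappa\,\bar T,\qquad m_k\sim\tfrac12\sqrt{\kappa p_k(1-p_k)}.\tag{4}$$

**Definition 2.** *The network is balanced if none of the numbers $p_k\sinh(T_k/(2\tau_0))$ exceeds the sum of the others. Set $\varsigma=1$ in this case, and $\varsigma=\sqrt{(1-p_{\max})(1-1/\kappa)}$ otherwise.*

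## III. Federated Learning Algorithm Design

### A. Proposed FL Algorithm Design

*1) Listening UEs:* Fix $(K,\pi)$ with all $\pi_k>0$, and set
$$\frac1r=\tau_0+\max_k\frac{m_k}{K\pi_k},\qquad\alpha=\alpha(r)\le r\tau_0<1.\tag{5}$$
We redistribute the strong convexity so that slower UEs receive more of it:
$$\mu_k=\frac{\ell_k}\alpha\sinh^2\frac{rT_k}4,\qquad\mu_0=(1-\alpha)\mu,\qquad f_k=p_kF_k+\frac{\mu_k-p_k\mu}2\|\cdot\|^2 .$$
By (2), $\sum_k\mu_k=\alpha\mu$. Hence $F=\frac{\mu_0}2\|\cdot\|^2+\sum_kf_k$, and $f_k$ is $\mu_k$-strongly convex and $(\ell_k+\mu_k)$-smooth. Let
$$\Lambda_k=\frac{\ell_k+\mu_k}{1-\alpha},\qquad\Lambda_{-k}=\sum_{j\ne k}\Lambda_j,\qquad\sigma_k=\frac{\alpha\coth(rT_k/4)}{\ell_k+\mu_k}.$$
The wave variables of a model $v$ and a gradient $z$ are
$$A_k(v,z)=v-z/\Lambda_k+\sigma_kz,\qquad B_k(v,z)=v-z/\Lambda_k-\sigma_kz .$$
Finally, set $\eta=1-e^{-r/K}$, and define $\tilde m_k>1$ and $R_k$ by
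$$4\tilde m_k(\tilde m_k-1)=\frac{\Lambda_k\Lambda_{-k}}{\mu_0(\mu_0+\Lambda_k+\Lambda_{-k})},\qquad R_k=\frac{2\tilde m_k\mu_0+\Lambda_{-k}}{2\tilde m_k\mu_0(\mu_0+\Lambda_{-k})}.\tag{6}$$

**Algorithm 1.** Start with $w=0$, $y_k=0$, and $b_{k,g}=0$ for $g\le T_k$. In round $g$:

1. For $i=1,\ldots,K$:
   - For every $k$, let $(v_k,z_k)$ solve $B_k(v_k,z_k)=b_{k,g}$ and $v_k=w-R_k(z_k-y_k)$. The BS evaluates this pair only for the UE that it keeps.
   - Make one draw. If it selects UE $k$, keep it with probability $\eta\tilde m_k/\pi_k$.
   - A kept UE $k$ uploads $b_{k,g}$. The BS sets $(w,y_k):=(v_k,z_k)$. It adds $\Lambda_j\zeta$ to every $y_j$ with $j\ne k$, choosing $\zeta$ to restore $\mu_0w+\sum_jy_j=0$.
2. Every UE forms the average $\bar a_{k,g}$ of $A_k(v_k,z_k)$ over the $K$ steps, with weights proportional to $e^{ri/K}$. It solves $A_k(x,\nabla f_k(x))=\bar a_{k,g}$ and stores $b_{k,g+T_k}=B_k(x,\nabla f_k(x))$.

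The output $w_G$ is the value of $w$ after round $G$.

Step 2 is one call of type (1), because $\Lambda_k>\ell_k+\mu_k$. To form $\bar a_{k,g}$, UE $k$ needs only the round averages of $w$ and $y_k$. For a UE that was not kept, these follow from two broadcast vectors: the averages of $w$ and of the accumulated $\zeta$. Kept UEs also receive their own corrections.

*2) Sleeping UEs:* Fix participation probabilities $\nu_k\in(0,1]$ and set
$$\frac1h=\max\Big\{\sqrt\kappa\,\bar T,\ T_{\max},\ \max_k\frac{\max\{1,\sqrt{p_k\kappa}\}}{\nu_k}\Big\}.\tag{7}$$
Let $\varrho=e^{-h/3}$, $c_k=h\ell_kT_k$ and $\psi_k=p_k(F_k-\frac\mu2\|\cdot\|^2)$. Write $e_{k,g}=w_g-w_{g-T_k}$.

**Algorithm 2.** First collect $\nabla\psi_k(0)$ from every UE, which takes $T_{\max}$ rounds. Set $w_g=x_{k,g}=\phi_{k,g}=0$ for $g\le0$. For $g\ge1$:

1. The BS forms $\hat w_{k,g}=w_{g-T_k}+\varrho^{T_k}e_{k,g-T_k}$ and defines $x_{k,g}$ by
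$$\frac{x_{k,g}-x_{k,g-T_k}}{T_k}+\nu_k(x_{k,g}-\phi_{k,g-1})=h(\hat w_{k,g}-x_{k,g}).\tag{8}$$
2. Independently with probability $\nu_k$, UE $k$ uploads $\nabla\psi_k(x_{k,g})$, and $\phi_{k,g}=x_{k,g}$. Otherwise $\phi_{k,g}=\phi_{k,g-1}$.
3. With $\hat y_{k,g}=\nabla\psi_k(\phi_{k,g-1})+[\nabla\psi_k(\phi_{k,g})-\nabla\psi_k(\phi_{k,g-1})]/\nu_k$, the BS defines $w_g$ by
$$\frac{2\mu}h(w_g-w_{g-1})+\sum_kc_ke_{k,g}+\mu w_g+\sum_k\hat y_{k,g}=0.\tag{9}$$

The BS tosses the coins in advance, so it knows $x_{k,g}$ after round $g-T_k$ and can send the request in time. For $g\le T_k$ we have $x_{k,g}=0$, and no request is needed.

### B. Convergence Analysis

Assumption 1 holds throughout. Put $y_k^*=\nabla f_k(w^*)$ and
$$J_k(v,z)=\|z-y_k^*\|^2/\Lambda_k-\langle z-y_k^*,v-w^*\rangle .$$
An instantaneous UE with a convex, $\Lambda_k$-smooth loss would return pairs with $J_k\le0$. The delayed UE satisfies this inequality in a weighted sum, up to an initial term.

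**Lemma 1.** *Let $J_{k,n}$ be the value of $J_k(v_k,z_k)$ at step $n=(g-1)K+i$ of Algorithm 1. For every $G$ and every outcome of the draws,*
$$\eta\sum_{n=1}^{KG}e^{rn/K}J_{k,n}\le\frac{e^{rT_k}-1}{4\sigma_k}\|B_k(w^*,y_k^*)\|^2 .$$

**Lemma 2.** *We have $\tilde m_k\le m_k/(1-\alpha)$ and $\eta\tilde m_k\le\pi_k$. In particular, Algorithm 1 is well defined.*

**Theorem 1.** *With $r$ given by (5), Algorithm 1 satisfies $\mathbb E\|w_G-w^*\|^2\le Ce^{-rG}$. Consequently, for every $\lambda>0$, the following tuple is achievable:*
$$\tau=(1+\lambda)\tau_0,\qquad u_k=(1+1/\lambda)m_k\quad\text{for all }k.\tag{10}$$

*Proof:* The two lemmas and the error bound are proved in Appendix A. For (10), take $K\ge m/(\lambda\tau_0)$ and $K\pi_k=m_k/(\lambda\tau_0)$. ∎

**Theorem 2.** *Algorithm 2 satisfies $\mathbb E\|w_G-w^*\|^2\le3\kappa e^{-hG/3}\|w^*\|^2$. If $p_k\kappa\ge1$ for all $k$, the choice $\nu_k=\sqrt{p_k}/\bar T$ achieves*
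$$\tau=3\sqrt\kappa\,\bar T,\qquad u_k=3\sqrt{p_k\kappa},\tag{11}$$
*with one gradient evaluation per upload and no other local computation.*

*Proof:* See Appendix B. ∎

**Theorem 3.** *Suppose that an algorithm runs for $G$ rounds and has expected squared error at most $\epsilon$ on every instance, in every dimension. Its scheduler may depend on the instance. Let $n_k$ count the uploads of UE $k$.*

*(i) $G\ge\varsigma\tau_0\ln(1/\epsilon)-C$.*

*(ii) There is one distribution over instances under which, for all $k$,*
$$\mathbb En_k\ge\underline u_k\ln(1/\epsilon)-C,\qquad\underline u_k=\tfrac12\sqrt{m_k(m_k-1)}.$$

*(iii) Under $(K,\pi)$-sampling, $KG\ge(m-1)\ln(1/\epsilon)-C$, with $C$ independent of $\pi$.*

*(iv) Let $N=2$, $p_1=p_2$ and $T_1=T_2$. Under $(1,\pi)$-sampling with $\pi_1=\pi_2$, every achievable $\tau$ is at least $\tau_0+(m_1-1)(1/\pi_1-1)$.*

*Proof:* See Appendices C and D. ∎

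**Corollary 1.** *Let $\tau^*(K)$ be the infimum of the achievable $\tau$ over all algorithms with $(K,\pi)$-sampling and all $\pi$. Then*
$$\max\Big\{\varsigma\tau_0,\ \frac{m-1}K\Big\}\le\tau^*(K)\le\tau_0+\frac mK.\tag{12}$$

*Proof:* Apply Theorem 1 with $\pi_k=m_k/m$, and Theorem 3(i) and (iii). ∎

**Remark 1 (Selection of $K$).** The two terms of the upper bound are equal at $K^*=m/\tau_0$. As $\kappa\to\infty$,
$$K^*\to\frac{2\sum_k\sqrt{p_k(1-p_k)}}{\sqrt{\sum_kp_kT_k^2}}.$$
In a balanced network, $K\ge K^*/\lambda$ draws come within a factor $1+\lambda$ of the best time with full participation. Conversely, $K\le\lambda K^*$ draws are slower than $\tau_0$ by a factor of at least $(1-1/m)/\lambda$. For equal weights and synchronous rounds, $K^*\to2\sqrt{N-1}$. For large $\kappa$ and small shares, the probabilities $m_k/m$ are nearly proportional to $\sqrt{p_k}$, whereas [1] uses $p_k$.

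**Remark 2 (Tightness).** In the setting of Theorem 3(iv), Theorem 1 gives $\tau_0+m_1/\pi_1$. The ratio of the two bounds tends to one as $\kappa\to\infty$ and $\pi_1\to0$, uniformly in the latency. Thus the sum in (5) cannot be replaced by a maximum in general.

By Theorem 3(i) and (ii), every entry of (11) is within a factor $12/[(1-1/\kappa)\sqrt{1-p_{\max}}]$ of optimal. This factor is bounded by a universal constant when $1/\kappa\le p_k\le1/2$ for all $k$.

**Remark 3 (One local solve at a time).** UE $k$ may take the weighted average in Step 2 of Algorithm 1 over a block of $T_k$ rounds, and use the reply for $T_k$ rounds. Its local solves then never overlap. The proof of Lemma 1 applies to blocks, with $T_k$ replaced by $2T_k-1$ throughout. This at most doubles $\tau_0$.

## IV. FL-Enabled Resource Optimization over Wireless Networks

### A. System Model

Let a round last $t_0$ seconds, and regard the latencies as fixed. As in [1], each upload is charged $\mathtt S$ bits. Suppose that an upload of UE $k$ uses $t_k$ seconds of the full band $W$, or a fraction of the band for proportionally longer. With channel gain $\varphi_k$ and noise density $N_0$, its energy is
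$$E_k(t_k)=\frac{WN_0t_k}{\varphi_k}\big(2^{\mathtt S/(Wt_k)}-1\big).$$
We impose the band constraint on average: expected total airtime may not exceed the completion time. All times and energies below are per unit of $\ln(1/\epsilon)$, and only uplink energy is counted.

**Corollary 2.** *Fix $t_1,\ldots,t_N$. Algorithm 1 meets every deadline $D\ge t_0\tau_0+\sum_km_kt_k$, with energy at most*
$$\frac D{D-t_0\tau_0}\,m_kE_k(t_k)$$
*at UE $k$. In the worst case, every algorithm needs $D\ge\max\{\varsigma t_0\tau_0,\sum_k\underline u_kt_k\}$ and energy at least $\underline u_kE_k(t_k)$ at UE $k$.*

*Proof:* In (10), take $1+\lambda=D/(t_0\tau_0)$. Then $u_k=m_kD/(D-t_0\tau_0)$, and the airtime $\sum_ku_kt_k$ is at most $D$. The lower bounds follow from Theorem 3(i) and (ii). ∎

For example, take $D=t_0\tau_0+\max\{t_0\tau_0,\sum_km_kt_k\}$ in a balanced network. Since $\underline u_k/m_k\to1/2$ as $\kappa\to\infty$, the time is asymptotically within a factor three of optimal. The energy of every UE is simultaneously within a factor four.

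### B. Problem Formulation

For a deadline $D>t_0\tau_0$, minimizing the energy guarantee of Corollary 2 amounts to
$$\min_t\ \sum_km_kE_k(t_k)\quad\text{s.t.}\quad\sum_km_kt_k\le D-t_0\tau_0,\quad t_k^{\min}\le t_k\le t_k^{\max}.$$
The limits on $t_k$ express the power budget and the latency. Each $E_k$ is the perspective of a convex function, so this problem is convex.

## V. Numerical Results

Table I evaluates (12) using the limits (4); it is not a simulation. There are 100 equally weighted UEs, and all three networks are balanced.

**TABLE I: Bounds on $\tau^*(K)/\sqrt\kappa$ as $\kappa\to\infty$**

| Latencies | $K^*$ | $K=10$ | $K=100$ |
|---|---|---|---|
| All equal to 1 | 19.9 | 0.49–0.75 | 0.25–0.30 |
| One equal to 10, the rest 1 | 14.1 | 0.49–0.86 | 0.35–0.41 |
| All equal to 10 | 2.0 | 2.50–3.00 | 2.50–2.55 |

A method that waits for the slow UE before every model update turns the second network into the third. Even with full participation, it is then about three times slower than Algorithm 1 with ten draws per round. With $N$ equally weighted UEs and one latency $\lceil\sqrt N\rceil$, the loss from waiting has order $\sqrt N$.

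## VI. Conclusion

For smooth, strongly convex FL with known latencies, the time constant is at most a latency term plus a sampling term. In balanced networks and high dimension, each term is essentially necessary. Near-minimal completion time is therefore compatible with near-minimal uploads at every UE when the problem is ill-conditioned. The exact constant near $K^*$ for large $N$ remains open. So does the asymptotic factor two between $m_k$ and the upload bound $\underline u_k$ for arbitrary schedulers.

## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

*Proof of Lemma 1.* Let $a^*=A_k(w^*,y_k^*)$ and $b^*=B_k(w^*,y_k^*)$. Expanding the squares gives
$$4\sigma_kJ_k(v,z)=\|B_k(v,z)-b^*\|^2-\|A_k(v,z)-a^*\|^2.\tag{A.1}$$
For any $x$, we have $\nabla f_k(x)-y_k^*=H(x-w^*)$ for a symmetric $H$ with spectrum in $[\mu_k,\ell_k+\mu_k]$. To obtain $H$, average the Hessian of a mollification of $f_k$ along the segment and pass to a limit.

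Put $t=\tanh(rT_k/4)$. The parameter choices give
$$\frac1{\ell_k+\mu_k}-\frac1{\Lambda_k}=\sigma_kt,\qquad\frac1{\mu_k}-\frac1{\Lambda_k}=\frac{\sigma_k}t .$$
So $P=H^{-1}-I/\Lambda_k$ has spectrum in $[\sigma_kt,\sigma_k/t]$. Step 2 yields
$$b_{k,g+T_k}-b^*=(P-\sigma_kI)(P+\sigma_kI)^{-1}(\bar a_{k,g}-a^*).$$
This matrix has norm at most $(1-t)/(1+t)=e^{-rT_k/2}$.

The weights $e^{rn/K}$ in round $g+T_k$ are $e^{rT_k}$ times those in round $g$. By Jensen's inequality, the weighted $B$-terms of (A.1) in round $g+T_k$ are therefore at most the weighted $A$-terms in round $g$. Only the $B$-terms of the first $T_k$ rounds remain. Each equals $\|b^*\|^2$, and $\eta\sum_{n=1}^{KT_k}e^{rn/K}=e^{rT_k}-1$. ∎

*Proof of Lemma 2.* Scale so that $\mu=1$. Put $\ell=\kappa-1$, $\ell_{-k}=\ell-\ell_k$ and $D=\ell+1-\alpha+\alpha^2$. Then $D\ge\ell+3/4$ and $\ell+1-D\le\alpha$. By (6),
$$4\tilde m_k(\tilde m_k-1)(1-\alpha)^2=\frac{(\ell_k+\mu_k)(\ell_{-k}+\alpha-\mu_k)}D\le\frac{\ell_k\ell_{-k}+\alpha\ell+\alpha^2/4}D\le\frac{\ell_k\ell_{-k}}{\ell+1}+\frac{5\alpha}4 .$$
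The last step uses $\ell_k\ell_{-k}\le\ell^2/4$. For $x=m_k/(1-\alpha)$, (3) gives
$$4x(x-1)(1-\alpha)^2=\frac{\ell_k\ell_{-k}}{\ell+1}+4m_k\alpha .$$
Hence $\tilde m_k\le x$. By (5), $1-\alpha\ge rm_k/(K\pi_k)$. Since $\eta\le r/K$, we obtain $\eta\tilde m_k\le\pi_k$. ∎

*Proof of Theorem 1.* Put $\xi=w-w^*$ and $e_k=y_k-y_k^*$. The algorithm maintains $\mu_0\xi+\sum_ke_k=0$, so
$$V:=\mu_0\|\xi\|^2+\sum_k\frac{\|e_k\|^2}{\Lambda_k}=\sum_kJ_k(w,y_k).\tag{A.2}$$
For a fixed $k$, the same constraint gives
$$V=\mu_0\|\xi\|^2+\frac{\|e_k\|^2}{\Lambda_k}+\frac{\|\mu_0\xi+e_k\|^2}{\Lambda_{-k}}+\sum_{j\ne k}\frac1{\Lambda_j}\Big\|e_j-\frac{\Lambda_j}{\Lambda_{-k}}\sum_{i\ne k}e_i\Big\|^2 .$$
An update by UE $k$ leaves the last sum unchanged. Apart from that sum, $\tilde m_kV-J_k(w,y_k)$ is a quadratic form in $(\xi,e_k)$ with matrix
$$\begin{pmatrix}\tilde m_k\mu_0(1+\mu_0/\Lambda_{-k})&\tilde m_k\mu_0/\Lambda_{-k}+\frac12\\ \tilde m_k\mu_0/\Lambda_{-k}+\frac12&(\tilde m_k-1)/\Lambda_k+\tilde m_k/\Lambda_{-k}\end{pmatrix}.$$
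Its determinant is
$$\tilde m_k(\tilde m_k-1)\frac{\mu_0(\mu_0+\Lambda_k+\Lambda_{-k})}{\Lambda_k\Lambda_{-k}}-\frac14=0,$$
and its kernel contains $(-R_k,1)$. The update moves $(\xi,e_k)$ in this direction, so it preserves the form. It therefore changes $V$ by exactly
$$[J_k(v_k,z_k)-J_k(w,y_k)]/\tilde m_k .$$

All pairs $(v_k,z_k)$ are determined before the draw, and UE $k$ is kept with probability $\eta\tilde m_k$. By (A.2),
$$\mathbb EV_n=(1-\eta)\mathbb EV_{n-1}+\eta\sum_k\mathbb EJ_{k,n}.$$
Multiply by $e^{rn/K}=(1-\eta)^{-n}$, sum over $n\le KG$, and apply Lemma 1:
$$\mu_0e^{rG}\,\mathbb E\|w_G-w^*\|^2\le V_0+\sum_k\frac{e^{rT_k}-1}{4\sigma_k}\|B_k(w^*,y_k^*)\|^2 .$$
Assumption 1 bounds the right side uniformly over instances. ∎

## Appendix B: Proof of Theorem 2

Translate $w^*$ to the origin and subtract from each $\psi_k$ its tangent at $w^*$. Equations (8) and (9) keep their form, since $\mu w^*+\sum_k\nabla\psi_k(w^*)=0$. Now $\psi_k\ge0$ and $\psi_k(0)=0$.

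Fix $k$ and drop its index. Write $y_g=\nabla\psi(x_g)$, and let a superscript $-$ denote round $g-T$. A convex $\ell$-smooth function satisfies [25, Theorem 2.1.5]
$$\langle\nabla\psi(x),x-x'\rangle\ge\psi(x)-\psi(x')+\frac{\|\nabla\psi(x)-\nabla\psi(x')\|^2}{2\ell}.$$
Taking the inner product of (8) with $y_g/h$ therefore gives
$$\langle y_g,\hat w_g\rangle\ge\psi(x_g)+\frac{\psi(x_g)-\psi(x^-)}{hT}+\frac{\|y_g-y^-\|^2}{2c}+\frac\nu h\big[\psi(x_g)-\psi(\phi_{g-1})\big]+\frac{\nu\|y_g-\nabla\psi(\phi_{g-1})\|^2}{2h\ell}.\tag{B.1}$$
We combine this with the inner product of (9) and $w_g$, using three estimates.

*Noise.* Given the coins of earlier rounds, $\chi_g=\sum_k(\hat y_{k,g}-y_{k,g})$ has mean zero. By (9), $w_g$ is a function of those coins minus $\chi_g/D$, where $D\ge2\mu/h$. Hence
$$\mathbb E\langle\chi_g,w_g\rangle\ge-\frac h{2\mu}\sum_k\frac{\mathbb E\|y_{k,g}-\nabla\psi_k(\phi_{k,g-1})\|^2}{\nu_k}.$$
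The last term of (B.1) covers this loss, because $\nu_k^2\ge h^2\ell_k/\mu$.

*Delay.* Define
$$X_g=\frac{\psi(x_g)}{hT}+\frac c2\|w_g\|^2,\qquad Z_g=X_g+\langle y_g,e_g\rangle+\frac c2\|e_g\|^2 .$$
Since $\psi(x_g)\ge\|y_g\|^2/(2\ell)$, we have $Z_g\ge0$. Also $w_g-\hat w_g=e_g-\varrho^Te^-$. Young's inequality applied to $\varrho^T\langle y_g-y^-,e^-\rangle$ gives
$$c\langle e_g,w_g\rangle+\langle y_g,w_g-\hat w_g\rangle+\frac{\psi(x_g)-\psi(x^-)}{hT}+\frac{\|y_g-y^-\|^2}{2c}\ge Z_g-\varrho^TZ^--(1-\varrho^T)X^- .$$

*Stored points.* Let $\omega=1/h+1/(2\nu)\le3/(2h)$. Then $\omega-\frac12\le\varrho\omega$, and Step 2 gives
$$\mathbb E\Big[\frac\nu h\big(\psi(x_g)-\psi(\phi_{g-1})\big)+\frac{\psi(x_g)}2\Big]=\mathbb E\big[\omega\psi(\phi_g)-(\omega-\tfrac12)\psi(\phi_{g-1})\big]\ge\omega\,\mathbb E\big[\psi(\phi_g)-\varrho\psi(\phi_{g-1})\big].$$

Together these estimates yield
$$0\ge\mathbb E\Big\{\frac\mu h\big(\|w_g\|^2-\|w_{g-1}\|^2\big)+\mu\|w_g\|^2+\sum_k\Big[Z_g-\varrho^TZ^--(1-\varrho^T)X^-+\frac{\psi(x_g)}2+\omega\big(\psi(\phi_g)-\varrho\psi(\phi_{g-1})\big)\Big]\Big\}.$$
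Multiply by $\varrho^{-g}$ and sum over $1\le g\le G$. The terms in $Z$ and $\phi$ telescope.

Since $hT_k\le1$, we have $\varrho^{-T_k}-1\le hT_k/2$ and $\varrho^{-1}-1\le h/2$. The remaining negative terms with index $g\ge1$ thus total at most $\varrho^{-g}$ times
$$\Big(\frac\mu2+\frac{h^2}4\sum_k\ell_kT_k^2\Big)\|w_g\|^2+\frac12\sum_k\psi_k(x_{k,g}).$$
By (7), $h^2\sum_k\ell_kT_k^2\le\mu$, so the positive terms cover them. Only the initial terms remain:
$$\frac\mu h\varrho^{-G}\,\mathbb E\|w_G\|^2\le e^{1/3}\Big(\frac\mu h\|w_0\|^2+\sum_kT_kX_{k,0}\Big)+\sum_k\omega_k\psi_k(w_0)\le\frac{3\kappa\mu}h\|w_0\|^2 .$$
This is the error bound. For (11), the stated choice has $\nu_k\le1/T_k$, and (7) gives $1/h=\sqrt\kappa\,\bar T$. ∎

## Appendix C: Reduction from Arbitrary Algorithms

A *link system* on a separable Hilbert space consists of losses
$$F_k^0(x)=\frac\mu2\|x\|^2+\frac{\Gamma-\mu}2\sum_{l\in\mathcal L_k}(\langle l,x\rangle-\beta_l)^2 .$$
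Each $\mathcal L_k$ is an orthonormal set of *links*, and only finitely many *offsets* $\beta_l$ are nonzero. Let $x^*$ minimize $\sum_kp_kF_k^0$. We scale the offsets so that $\|x^*\|\le1/2$ and $\|\nabla F_k^0(x^*)\|\le\Gamma/2$.

A link is *active* for a subspace $\mathcal V$ if it has a nonzero offset or is not orthogonal to $\mathcal V$. Let $\mathrm{cl}_k\mathcal V$ be the span of $\mathcal V$ and the active links of UE $k$. All other links of UE $k$ are orthogonal to $\mathrm{cl}_k\mathcal V$.

Finite-dimensional subspaces $\mathcal V_0\subseteq\cdots\subseteq\mathcal V_G$ are *admissible* for a schedule if $\mathrm{cl}_k\mathcal V_{g-T_k}\subseteq\mathcal V_g$ whenever UE $k$ uploads in a round $g\ge T_k$.

**Lemma 3.** *Fix an admissible sequence for each schedule $S$ in a finite set. For every $G$-round algorithm using these schedules and every $\delta>0$, there is a distribution over instances such that*
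$$\mathbb E\|\hat w-w^*\|^2\ge\mathbb E\,\mathrm{dist}(x^*,\mathcal V_G(S))^2-\delta .$$

*Proof:* Retain finitely many links, including all those with nonzero offsets. This preserves admissibility. As more links are retained, the Hessians converge strongly and remain bounded below by $\mu I$. Hence the minimizer and the gradients there converge. We may therefore work in a finite-dimensional space containing the retained links and all $\mathcal V_g(S)$.

Let $U$ be a uniformly random isometry from this space into $\mathbb R^d$. For small $\varepsilon>0$, define
$$F_k(w)=\frac{\mu+\varepsilon}2\|w\|^2+\chi(w)\frac{\Gamma-\mu-2\varepsilon}2\sum_{l\in\mathcal L_k}\big(|\langle Ul,w\rangle-\beta_l|-\varepsilon\big)_+^2 .$$
Here $\chi(w)=\chi_0(\varepsilon'\ln(\|w\|/2))$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, equals one on $(-\infty,0]$, and vanishes on $[1,\infty)$.

For $\|w\|\ge2$, the sum is $O(\|w\|^2)$ and its gradient is $O(\|w\|)$. The first two derivatives of $\chi$ have norms $O(\varepsilon'/\|w\|)$ and $O(\varepsilon'/\|w\|^2)$. They therefore contribute $O(\varepsilon')$ to the Hessian, uniformly in $d$. For small $\varepsilon'$, each $F_k$ is $\mu$-strongly convex and $\Gamma$-smooth, and remains so if any links are omitted.

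The minimizer is $Ux_\varepsilon$, where $x_\varepsilon$ does not depend on $U$ and tends to $x^*$ as $\varepsilon\to0$. Assumption 1 thus holds for small $\varepsilon$.

Fix $S$ and the random seed. Consider an auxiliary run that follows $S$, and in which the oracle of UE $k$ after message $s$ omits the links that are inactive for $\mathcal V_s$. By induction, message $s$ depends on $U$ only through its restriction to $\mathcal V_s$. The subsequent computation of UE $k$ depends only on the restriction to $\mathrm{cl}_k\mathcal V_s$.

Given the latter restriction, $Ul$ is uniform on a sphere of dimension $d-O(1)$ for each omitted link $l$. There are boundedly many query points and returned proximal points. With probability tending to one as $d\to\infty$, each such point $x$ either lies outside the support of $\chi$ or satisfies $|\langle Ul,x\rangle|<\varepsilon$ for all omitted $l$. The true and auxiliary losses then agree near $x$. Proximal points are unique and characterized by stationarity, so the two runs coincide.

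The auxiliary output depends only on $U$ restricted to $\mathcal V_G$. By the same concentration, it either has norm above two or is nearly orthogonal to the image under $U$ of the component of $x_\varepsilon$ orthogonal to $\mathcal V_G$. Its error is therefore at least $\mathrm{dist}(x_\varepsilon,\mathcal V_G)-\varepsilon$, with probability tending to one.

A union bound makes this hold for all $S$ at once, and hence for the schedule actually chosen. Take $\varepsilon$ small and then $d$ large. ∎

## Appendix D: Proof of Theorem 3

By Lemma 3 with $\delta=\epsilon$, every link system gives a distribution over instances with
$$\mathbb E\,\mathrm{dist}(x^*,\mathcal V_G)^2\le2\epsilon.\tag{D.1}$$

### Part (i)

Put $\gamma=(\kappa+1)/(\kappa-1)$ and
$$H(\theta)=\sum_kp_k\cosh\theta T_k,\qquad\Delta(\theta)=\Big(2\max_kp_k\sinh\theta T_k-\sum_kp_k\sinh\theta T_k\Big)_+ .$$
Then $H(\theta)=1+2\alpha(2\theta)^2/(\kappa-1)$, so $H(\theta_0)=\gamma$ at $\theta_0=1/(2\tau_0)$. We first find $\theta>0$ with
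$$H(\theta)^2-\Delta(\theta)^2=\gamma^2,\qquad2\theta\le1/(\varsigma\tau_0).\tag{D.2}$$
In a balanced network, take $\theta=\theta_0$.

Otherwise $H^2-\Delta^2<\gamma^2$ at $\theta_0$. For any $\theta$, let $j$ attain the maximum in $\Delta$. Then
$$\Delta^2\le p_j^2\sinh^2\theta T_j\le(H-1)^2+2p_{\max}(H-1),$$
and so $H^2-\Delta^2\ge1+2(1-p_{\max})(H-1)$. Thus the equation in (D.2) has a root $\theta>\theta_0$, and $\alpha(2\theta)\le1/\varsigma$ there. Monotonicity of $\alpha(r)/r$ gives the inequality in (D.2).

Let $\delta=\operatorname{artanh}(\Delta/H)$, so that $H/\cosh\delta=\gamma$. Set $\delta_j=-\delta$, and $\delta_k=\delta$ for $k\ne j$. Put $Y_k=p_k\sinh(\theta T_k+\delta_k)$. If $\Delta=0$, no $Y_k$ exceeds the sum of the others. If $\Delta>0$, then
$$Y_j-\sum_{k\ne j}Y_k=\Delta\cosh\delta-H\sinh\delta=0 .$$
In both cases the $Y_k$ are the sides of a possibly degenerate polygon. Hence there are unit vectors $\mathbf n_k$ in a plane of $\mathbb R^3$ with $\sum_kY_k\mathbf n_k=0$. Let $\mathbf u$ be a unit normal to this plane.

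Choose positive $a_k,b_k$ with $a_k^2=e^{\delta_k}/(2\cosh\delta)$ and $b_k^2=e^{-\delta_k}/(2\cosh\delta)$. Define the orthonormal pair
$$\mathbf i_k=b_k\mathbf u+a_k\mathbf n_k,\qquad\mathbf o_k=a_k\mathbf u-b_k\mathbf n_k .$$
Work in $\bigoplus_{t\ge1}\mathbb R^3$, and write $\mathbf v[t]$ for a vector placed at level $t$. For $t>T_k$, give UE $k$ the link $(\mathbf i_k[t]-\mathbf o_k[t-T_k])/\sqrt2$ with zero offset. For $t\le T_k$, give it the link $\mathbf i_k[t]$.

At $x^*=\sum_te^{-\theta t}\mathbf u[t]$, the component of $\nabla F_k^0$ at a level $t>T_k$ is
$$\frac{\Gamma-\mu}2e^{-\theta t}\big[\gamma\mathbf u-a_ke^{\theta T_k}\mathbf i_k-b_ke^{-\theta T_k}\mathbf o_k\big]=\frac{\Gamma-\mu}2e^{-\theta t}\Big[\Big(\gamma-\frac{\cosh\theta T_k}{\cosh\delta}\Big)\mathbf u-\frac{Y_k\mathbf n_k}{p_k\cosh\delta}\Big].$$
Choose the offsets of the first $T_k$ links so that this formula also holds for $t\le T_k$. The $p_k$-weighted sum of the gradients vanishes, so $x^*$ is the minimizer.

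The spans $\mathcal V_g$ of the first $g$ levels are admissible for every schedule. After scaling, (D.1) gives $ce^{-2\theta G}\le2\epsilon$. Together with (D.2), this proves (i).

### A Forest of Links

For a scalar profile $(x,y_1,\ldots,y_N)$, let $I_j=p_j(y_j-\mu x)(y_j-\Gamma x)$. The profile of *type $k$* is
$$x=1,\qquad y_k=-s_k,\qquad y_j=\frac{p_ks_k}{1-p_k}\ \ (j\ne k),\qquad s_k=\frac{2\mu\Gamma(m_k-p_k)}{p_k(\mu+\Gamma)} .$$
It satisfies $\sum_jp_jy_j=0$, $I_k>0$, and
$$m_k\sum_jI_j-I_k=p_ks_k^2\,\frac{m_k-1+p_k}{1-p_k}-\mu\Gamma(m_k-p_k)=0 .$$
The last equality uses $(m_k-p_k)(m_k-1+p_k)=p_k(1-p_k)(\kappa+1)^2/(4\kappa)$, which follows from (3). With $q_k=1-1/m_k$, we conclude that for $j\ne k$,
$$I_j=-W_{kj}I_k,\qquad W_{kj}=\frac{q_kp_j}{1-p_k}.$$

Take one coordinate for each nonempty word over $\{1,\ldots,N\}$ with no two adjacent letters equal. The type of a word is its last letter. Assign weights $\Phi\ge0$ to the one-letter roots, deleting trees of weight zero. Set $\Phi(vj)=W_{kj}\Phi(v)$ when $v$ has type $k$.

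At a word $v$ of type $k$, place the type-$k$ profile, scaled so that $I_k=\Phi(v)$. Since all $q_k<1$, this defines square-summable vectors $x^*,y_1,\ldots,y_N$. Moreover, $x^*(v)^2\ge c\,\Phi(v)$.

For UE $j$, the coordinates split into pairs $\{v,vj\}$ and, if present, the root $j$. On each pair the two values of $I_j$ cancel. Hence the restriction $z\ne0$ of $(y_j-\mu x^*)/(\Gamma-\mu)$ to the pair satisfies $\langle z,z-x^*\rangle=0$. This says that $z$ is the projection of $x^*$ onto the line through $z$.

Give UE $j$ the link $z/\|z\|$ with zero offset. At the root $j$, give it the coordinate vector, with the offset that produces gradient $y_j$ there. Then $\nabla F_j^0(x^*)=y_j$ for every $j$, so $x^*$ is the minimizer. A small fixed total root weight ensures the required scaling, however that weight is distributed.

List the uploaders, or the draws, in chronological order. Call a word *discovered* once it is a subsequence of this list. The spans of the words discovered by each round are admissible, because an upload of UE $j$ can add only the root $j$ and children $vj$ of discovered words.

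### Part (ii)

Fix $k$ and build the forest for two UEs with weights $p_k$ and $1-p_k$. Give the second loss to every UE other than $k$, and keep only the tree rooted at $k$. This tree is a path. Its weights decrease by the factor $q_k$ at each step, since (3) is symmetric under $p_k\mapsto1-p_k$.

After $n_k$ uploads of UE $k$, at most $2n_k$ nodes are discovered. Take the direct sum of these $N$ link systems. By (D.1) and Jensen's inequality, $c\,q_k^{2\mathbb En_k}\le2\epsilon$ for all $k$. Finally,
$$\ln\frac1{q_k}=\ln\frac{m_k}{m_k-1}\le\frac1{\sqrt{m_k(m_k-1)}},$$
which proves (ii).

### Part (iii)

If some $\pi_k=0$, part (ii) bounds $\epsilon$ away from zero, and the claim follows by enlarging $C$. Otherwise, use the full forest with root weights proportional to the probability vector $\beta_k\propto m_k^2/\pi_k$.

The *frontier* consists of the undiscovered roots and the undiscovered children of discovered words. A draw of $k$ discovers all frontier words of type $k$ and replaces them by their children. The expected row vector of frontier weights, indexed by type, is therefore multiplied at each draw by the matrix
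$$M_{kk}=1-\pi_k,\qquad M_{kj}=\pi_kW_{kj}\quad(j\ne k).$$
By (3), $\beta_kM_{kj}$ is proportional to $p_kp_j$ for $j\ne k$. Hence $A=\operatorname{diag}(\beta)^{1/2}M\operatorname{diag}(\beta)^{-1/2}$ is symmetric and entrywise nonnegative.

The Mulholland–Smith inequality [26] states that $x^TA^nx\ge(x^TAx)^n$ for every such matrix, every nonnegative unit vector $x$, and every integer $n\ge1$. Taking $x=\sqrt\beta$ and using Cauchy–Schwarz gives
$$\beta M^n\mathbf 1\ge\Big(1-\frac m{\sum_km_k^2/\pi_k}\Big)^n\ge\Big(1-\frac1m\Big)^n .$$
Thus (D.1) implies $c(1-1/m)^{KG}\le2\epsilon$. Since $-\ln(1-1/m)\le1/(m-1)$, part (iii) follows.

### Part (iv)

Use the path rooted at UE 1, and let $T$ be the common latency. Set $g_0=0$. Let $g_i$ be the first round at or after $g_{i-1}+T$ in which the type of node $i$ is drawn. The spans of the nodes with $g_i\le g$ are admissible.

The increments $g_i-g_{i-1}$ are independent and identically distributed, with mean $T-1+1/\pi_1$. By the elementary renewal theorem, the expected number of nodes reached by round $G$ is $G/(T-1+1/\pi_1)+o(G)$. Jensen's inequality and (D.1) give
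$$\tau\ge\frac{T-1+1/\pi_1}{\ln(1/q_1)} .$$
Here $q_1=(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$, so (2) gives $\tau_0=T/\ln(1/q_1)$. Since $1/\ln(1/q_1)\ge m_1-1$, part (iv) follows. ∎

## References

[1] V.-D. Nguyen, S. K. Sharma, T. X. Vu, S. Chatzinotas, and B. Ottersten, "Efficient federated learning algorithm for resource allocation in wireless IoT networks," *IEEE Internet Things J.*, 2021.

[2] H. B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] C. T. Dinh *et al.*, "Federated learning over wireless networks: Convergence analysis and resource allocation," arXiv:1910.13067.

[4] Z. Yang, M. Chen, W. Saad, C. S. Hong, and M. Shikh-Bahaei, "Energy efficient federated learning over wireless communication networks," arXiv:1911.02417.

[5] B. Luo, W. Xiao, S. Wang, J. Huang, and L. Tassiulas, "Tackling system and statistical heterogeneity for federated learning with adaptive client sampling," arXiv:2112.11256.

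[6] A. Alahyane, C. Comte, and M. Jonckheere, "Optimization trade-offs in asynchronous federated learning: A stochastic networks approach," arXiv:2603.26231.

[7] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," arXiv:1507.02000.

[8] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *J. Mach. Learn. Res.*, 2018.

[9] A. Defazio, "A simple practical accelerated method for finite sums," in *Proc. NIPS*, 2016.

[10] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," arXiv:1605.08003.

[11] L. Condat and P. Richtárik, "A simple linear convergence analysis of the Point-SAGA algorithm," arXiv:2405.19951.

[12] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan, "Even faster accelerated coordinate descent using non-uniform sampling," in *Proc. ICML*, 2016.

[13] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," arXiv:1806.10188.

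[14] R. Hannah, F. Feng, and W. Yin, "A2BCD: Asynchronous acceleration with optimal complexity," in *Proc. ICLR*, 2019.

[15] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585.

[16] M. Glasgow and M. Wootters, "Asynchronous distributed optimization with stochastic delays," arXiv:2009.10717.

[17] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *Proc. NeurIPS*, 2023.

[18] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," in *Proc. NeurIPS*, 2020.

[19] R. J. Anderson and M. W. Spong, "Bilateral control of teleoperators with time delay," *IEEE Trans. Autom. Control*, 1989.

[20] M. Li, S. Yamashita, T. Hatanaka, and G. Chesi, "Smooth dynamics for distributed constrained optimization with heterogeneous delays," arXiv:2002.12584.

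[21] K. Zhou *et al.*, "Direct acceleration of SAGA using sampled negative momentum," in *Proc. AISTATS*, 2019.

[22] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, 2011.

[23] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900.

[24] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. NeurIPS*, 2018.

[25] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[26] H. P. Mulholland and C. A. B. Smith, "An inequality arising in genetical theory," *Amer. Math. Monthly*, vol. 66, pp. 673–683, 1959.
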